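\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lim}{Lim}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Alternative theorem with infinitely many equations]{Alternative theorem for infinitely many inequalities and equations and applications to optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bachir and Lyu proved an alternative theorem for sequences of Lipschitz functions which converge in the Lipschitz seminorm and have sublinear upper Dini derivatives. We extend it to arbitrary families of functions, under a single one-sided estimate, and we allow any number of nonsmooth equations besides the inequalities. For infinitely many equations we assume continuity on a compact convex set, such as a weak$^*$ compact ball. We then obtain nonzero multipliers with no assumption of closed range, surjectivity or strict differentiability. A converse theorem shows that the resulting Fritz John rule is exact: first-order data admit a multiplier if and only if they come from the solution of some problem. Examples show that neither weak$^*$ continuity nor uniformity in the direction can be omitted.
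\end{abstract}

\maketitle

{\bf Keywords:} Alternative theorem; Fritz John conditions; Upper Dini derivative; Infinitely many equality constraints; Closed range; Poincar\'e--Miranda theorem.

{\bf 2020 Mathematics Subject Classification:} Primary 90C46, 46N10; Secondary 90C34, 90C48, 49J52.

\tableofcontents

\section{Introduction}

The basic nonlinear alternative theorem is due to Fan, Glicksberg and Hoffman \cite{FGH}: finitely many real-valued convex functions on a convex set are simultaneously negative at some point, unless one of their convex combinations is nonnegative everywhere. Versions for infinite families, under convexity or generalised convexity, can be found in \cite{RG, HKL}. For non-convex functions, Bachir and Lyu \cite[Theorem 1]{BL} proved the following result. Let $(h_n)$ be a sequence of functions on an open subset $\Omega$ of a normed space $E$, with the property $(H)$ at $\hx\in\Omega$. This means that the functions are Lipschitz on a ball around $\hx$, that their upper Dini derivatives $D^+h_n(\hx)$ are sublinear, and that for some function $h_\infty$ we have $h_n(\hx)\to h_\infty(\hx)$ while the Lipschitz constant of $h_n-h_\infty$ on the ball tends to $0$. Then either
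$$\sup_{n\in\N}\big(h_n(x)-(1-s)h_n(\hx)\big)<0\quad\text{for some }(x,s)\in\Omega\times[0,1],$$
or there are numbers $\alpha_n\geq0$, $n\in\N\cup\{\infty\}$, with sum $1$, such that $\sum\alpha_nh_n(\hx)\geq0$ and $\sum\alpha_nD^+h_n(\hx)\geq0$ on $E$. This gives a multiplier rule for countably many inequality constraints.

\vskip3mm
Our purpose is to weaken the hypothesis $(H)$ and, above all, to add an arbitrary family of equations to the system. This is done in Theorem \ref{main}. The functions need not be Lipschitz or convergent, and $(H)$ is replaced by a one-sided estimate of the difference quotients by sublinear functions. With infinitely many equations, we assume that the underlying convex set is compact for a topology in which the equations are continuous and the inequalities are lower semicontinuous. In the case of Dini derivatives, the multiplier rule takes the form
$$\sum_nD^+(\alpha_nh_n)(\hx)(u)+\alpha_\infty\Lim_nD^+(\sigma_nh_n)(\hx)(u)\geq0,\qquad \alpha_\infty+\sum_n|\alpha_n|=1,$$
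where $\Lim$ is a generalised limit and $\sigma_n=\pm1$. It defines a functional of norm one on $\ell^\infty$. Our second main result, Theorem \ref{converse}, is a converse. For inequalities alone, Proposition \ref{necessary} shows in addition that our hypothesis is necessary for the alternative to be stable under restrictions and linear perturbations.

Two consequences concern equi-Lipschitz functions, for which no convergence and no sublinearity has to be assumed. Corollary \ref{dini} deals with finitely many equations and contains the theorem of \cite{BL}. Corollary \ref{clarke} deals with infinitely many equations, in terms of Clarke derivatives. We then derive Fritz John and Karush--Kuhn--Tucker conditions (Corollaries \ref{opt} and \ref{smooth}).

\vskip3mm
Let us compare with earlier multiplier rules. Infinite families of inequalities are treated by Bachir and Blot \cite{BB} under equi-Gateaux differentiability, and by Mordukhovich and Nghia \cite{MN2} for equi-Lipschitz data on Asplund spaces. Our result for inequalities alone is a one-sided nonsmooth counterpart of that of \cite{BB}. For \emph{finitely many} equations, continuous differentiability is known to be superfluous: see Halkin \cite{Ha} and Blot \cite{Bl} for differentiability at one point, Ioffe \cite{Io} for the Michel--Penot subdifferential, and Dolgopolik \cite{Do} for quasidifferentials. \emph{Infinitely many} equations are usually written as one equation in a Banach space, given by a continuously differentiable map whose derivative has closed range; see \cite[Theorem 5.3]{Ja} and \cite[Theorem 3]{BL0}. Rules under constraint qualifications are given in \cite{MN1, BLR}. We know of no earlier rule for infinitely many nonsmooth equations which dispenses with every condition of this kind on the derivatives. The price is the continuity assumption stated above. Some price is unavoidable even for linear problems, since there are non-surjective operators on $\ell^\infty$ with dense range \cite{JNST}.

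Several of our tools are borrowed. Sublinear upper approximations go back to Pshenichnyi \cite{Ps}, and the term $(1-s)h_n(\hx)$ comes from \cite{BL}. The idea of solving one system of inequalities for each choice of signs, and of looking for a zero in the convex hull of the solutions, appears in the work of Rohn \cite{Ro1, Ro2}. A multidimensional intermediate value theorem is applied to finitely many nonsmooth equations in \cite{Do}. Finally, we keep the multipliers from vanishing in the limit by the gliding hump argument behind Schur's theorem on $\ell^1$.

\vskip3mm
Section \ref{S2} contains the definitions and the auxiliary results. The two theorems and their consequences are proved in Section \ref{S3}. Section \ref{S4} gives one application and three counterexamples.

\section{Some intermediate results}\label{S2}

Throughout, $E$ is a real Hausdorff topological vector space, $C\subset E$ is convex, $\hx\in C$ and $C_0:=C-\hx$. Sublinear functions are real-valued and defined on all of $E$. A polytope is the convex hull of a nonempty finite set. Polytopes are compact, and sublinear functions are continuous on them. For a real-valued function $h$ we write, whenever this makes sense,
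$$\Delta_th(u):=\frac{h(\hx+tu)-h(\hx)}{t},\qquad D^+h(\hx)(u):=\limsup_{t\to0^+}\Delta_th(u).$$

We fix an infinite set $T$ and a partition $T=I\cup J$. The set $I$ indexes the inequalities and $J$ indexes the equations. (Finite systems are covered by repeating one inequality.) An equation can be used with either sign, so we put
$$S:=(T\times\{+1\})\cup(J\times\{-1\}),$$
and we write the elements of $\R^S$ as $y=(y_k^\epsilon)_{(k,\epsilon)\in S}$. A \emph{sign family} is an element $\sigma\in\{-1,+1\}^T$ which equals $+1$ on $I$. We agree that $\sgn0=+1$. A \emph{generalised limit} is a positive linear functional $\Lim$ on $\ell^\infty(T)$ which vanishes on finitely supported families and satisfies $\Lim 1=1$. It lies between the lower and upper limits along the cofinite subsets of $T$.

\begin{definition}
A multiplier is a quadruple $\mu=(\alpha,\alpha_\infty,\sigma,\Lim)$, where $\sigma$ is a sign family, $\Lim$ is a generalised limit, $\alpha\in\ell^1(T)$, and
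$$\alpha_i\geq0\ \ (i\in I),\qquad\alpha_\infty\geq0,\qquad\alpha_\infty+\sum_{k\in T}|\alpha_k|=1.$$
For $y\in\ell^\infty(S)$ and $z\in\ell^\infty(T)$ we set
$$\mu[y]:=\sum_{k\in T}|\alpha_k|\,y_k^{\sgn\alpha_k}+\alpha_\infty\Lim_ky_k^{\sigma_k},\qquad
\langle\mu,z\rangle:=\sum_{k\in T}\alpha_kz_k+\alpha_\infty\Lim_k\sigma_kz_k.$$
\end{definition}

The functional $\mu[\cdot]$ is linear and positive, $\mu[1]=1$, and $\langle\mu,z\rangle=\mu[(\epsilon z_k)_{(k,\epsilon)\in S}]$. If $z_k=\sgn\alpha_k$ on a finite set $F$ and $z_k=\sigma_k$ outside $F$, then $\langle\mu,z\rangle\geq1-2\sum_{k\notin F}|\alpha_k|$. Hence
\begin{equation}\label{norm}
\langle\mu,\cdot\rangle\text{ has norm one in }\ell^\infty(T)^*.
\end{equation}
We call a multiplier \emph{finite} if $\alpha_\infty=0$ and $\alpha$ has finite support. It is then identified with $\alpha$, and it acts on unbounded families as well.

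\vskip3mm
\paragraph{\bf The three frameworks} Let $h_k:C\to\R$, $k\in T$, and write $h(x):=(h_k(x))_{k\in T}$. We work in one of the following frameworks, each of which comes with its \emph{test sets}.

$(F1)$ $J=\emptyset$. The test sets are the singletons of $C_0$.

$(F2)$ $J$ is finite and each $h_j$, $j\in J$, is continuous on every polytope contained in $C$. The test sets are the polytopes contained in $C_0$.

$(F3)$ $J$ is arbitrary, $C$ is compact, each $h_j$, $j\in J$, is continuous and each $h_i$, $i\in I$, is lower semicontinuous. The only test set is $C_0$.

\begin{definition}
An upper approximation of $(h_k)$ at $\hx$ is a family $p=(p_k^\epsilon)_{(k,\epsilon)\in S}$ of sublinear functions such that $p(u):=(p_k^\epsilon(u))\in\ell^\infty(S)$ for all $u\in C_0$ and, for every test set $K$,
\begin{equation}\label{U}
\liminf_{t\to0^+}\ \sup_{u\in K}\ \sup_{(k,\epsilon)\in S}\big(\epsilon\Delta_th_k(u)-p_k^\epsilon(u)\big)\leq0.
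\end{equation}
\end{definition}

For instance, $p_k^\epsilon=\epsilon h_k'(\hx)$ is an upper approximation in $(F1)$ if the family is equi-Gateaux differentiable at $\hx$ with pointwise bounded derivatives. The same holds in $(F3)$, for a ball of a dual space with its weak$^*$ topology, if $h$ is Fr\'echet differentiable at the single point $\hx$ as a map into $\ell^\infty(T)$.

We show next that in $(F2)$ every equi-Lipschitz sequence has natural upper approximations. If $d$ is positively homogeneous and $L$-Lipschitz on a normed space $E$, put
$$d^M(u):=\sup_{v\in E}\big(d(u+v)-d(v)\big).$$
The function $d^M$ is sublinear and $L$-Lipschitz, and $d\leq d^M$, with equality when $d$ is sublinear. For $d=D^+f(\hx)$, it is the modified upper Dini derivative $D_M^+f(\hx)$ used in \cite{BL0}, which does not exceed the Michel--Penot derivative.

\begin{proposition}\label{lip}
Suppose that $E$ is normed, $T=\N$, $J$ is finite, and all the $h_n$ are $L$-Lipschitz on an open ball centred at $\hx$ and containing $C$. Put
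$$d_\infty(u):=\limsup_{n\to\infty,\ t\to0^+}\Delta_th_n(u),\qquad u\in E.$$

$(i)$ For $m\geq1$, let $p_{n,m}^\epsilon:=D_M^+(\epsilon h_n)(\hx)$ if $n\leq m$ or $n\in J$, and let $p_{n,m}^+:=\max\{D_M^+h_n(\hx),d_\infty^M\}$ otherwise. The families $p^{(m)}=(p_{n,m}^\epsilon)$ form a non-increasing sequence of upper approximations in $(F2)$.

$(ii)$ If $(H)$ holds, then $d_\infty=D^+h_\infty(\hx)=\lim_nD^+h_n(\hx)$ pointwise and, for all $u\in E$,
$$\limsup_{t\to0^+}\ \sup_{n\in\N}\big(\Delta_th_n(u)-D^+h_n(\hx)(u)\big)\leq0.$$
\end{proposition}

\begin{proof}
$(i)$ The functions $d_\infty$ and $D^+(\epsilon h_n)(\hx)$ are positively homogeneous and $L$-Lipschitz. So the $p_{n,m}^\epsilon$ are sublinear and $L$-Lipschitz, and they are clearly non-increasing in $m$. Fix $m$, $u\in C_0$ and $\eta>0$. There is $N\geq m$, larger than the elements of $J$, such that $\sup_{n>N}\Delta_th_n(u)\leq d_\infty(u)+\eta$ for all small $t$. For the finitely many $(n,\epsilon)\in S$ with $n\leq N$, we have $\epsilon\Delta_th_n(u)\leq D^+(\epsilon h_n)(\hx)(u)+\eta$ for all small $t$. Thus
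$$\sup_{(n,\epsilon)\in S}\big(\epsilon\Delta_th_n(u)-p_{n,m}^\epsilon(u)\big)\leq\eta$$
for all small $t$. The left side is $2L$-Lipschitz in $u\in C_0$. Using a finite $\eta$-net of a polytope $K\subset C_0$, we see that it is at most $(1+2L)\eta$ on all of $K$ when $t$ is small. This gives \eqref{U}.

$(ii)$ Let $\eta_n\to0$ be the Lipschitz constant of $h_n-h_\infty$ on the ball given by $(H)$. For small $t$ and all $n$ we have $|\Delta_th_n(u)-\Delta_th_\infty(u)|\leq\eta_n\|u\|$, and hence $|D^+h_n(\hx)(u)-D^+h_\infty(\hx)(u)|\leq\eta_n\|u\|$. The two equalities follow, and also
$$\Delta_th_n(u)-D^+h_n(\hx)(u)\leq\Delta_th_\infty(u)-D^+h_\infty(\hx)(u)+2\eta_n\|u\|.$$
This controls the large indices. The remaining ones are finite in number and are controlled by the definition of $D^+h_n(\hx)$.
\end{proof}

The next lemma adds non-convex equations to the theorem of Fan, Glicksberg and Hoffman. We use the Poincar\'e--Miranda theorem \cite{Mi}: a continuous map $g:[-1,1]^m\to\R^m$ has a zero provided that $\epsilon g_j(\xi)\leq0$ whenever $\xi_j=\epsilon\in\{-1,+1\}$.

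\begin{lemma}\label{sandwich}
Let $Q$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f_k:Q\to\R$ be lower semicontinuous for $k\in I$ and continuous for $k\in J$. Let $\phi_k^\epsilon:Q\to\R$, $(k,\epsilon)\in S$, be convex functions with $\epsilon f_k\leq\phi_k^\epsilon$. If the system
$$f_i(w)\leq0\ \ (i\in I),\qquad f_j(w)=0\ \ (j\in J)$$
has no solution in $Q$, then there is a finite multiplier $\lambda$ with $\lambda[\phi(w)]\geq0$ for all $w\in Q$.
\end{lemma}

\begin{proof}
Each condition of the system defines a closed subset of $Q$. So the subsystem indexed by some nonempty finite set $F\subset T$ already has no solution. Let $\Sigma$ be the set of those $\tau\in\{-1,+1\}^F$ which equal $+1$ on $F\cap I$.

Suppose that the conclusion fails, and let $\tau\in\Sigma$. No convex combination $\sum_{k\in F}\theta_k\phi_k^{\tau_k}$ is nonnegative on $Q$, since otherwise we could take $\lambda_k=\tau_k\theta_k$. By \cite{FGH}, there is $w_\tau\in Q$ with $\phi_k^{\tau_k}(w_\tau)<0$ for all $k\in F$. If $F\cap J=\emptyset$, this point solves the subsystem, which is impossible. So $F\cap J\neq\emptyset$, and we define a continuous map into $Q$ by
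$$w(\xi):=\sum_{\tau\in\Sigma}\Big(\prod_{j\in F\cap J}\frac{1+\tau_j\xi_j}{2}\Big)w_\tau,\qquad\xi\in[-1,1]^{F\cap J}.$$
The weights are nonnegative with sum $1$. By convexity, $f_i(w(\xi))\leq\phi_i^+(w(\xi))<0$ for all $\xi$ and all $i\in F\cap I$. If $\xi_j=\epsilon\in\{-1,+1\}$, only those $\tau$ with $\tau_j=\epsilon$ can have a nonzero weight, so
$$\epsilon f_j(w(\xi))\leq\phi_j^\epsilon(w(\xi))<0.$$
The Poincar\'e--Miranda theorem gives $\xi$ with $f_j(w(\xi))=0$ for all $j\in F\cap J$. Then $w(\xi)$ solves the subsystem, a contradiction.
\end{proof}

We shall have to pass to the limit in finite multipliers. When $J$ is infinite, a net of finite multipliers may converge weak$^*$ to $0$ in $\ell^\infty(T)^*$, because positive and negative parts cancel. For sequences, this cancellation can be avoided completely.

\begin{lemma}\label{limit}
Let $(\lambda^d)$ be a net of finite multipliers. Suppose that $J$ is finite or that the net is a sequence. Then there are a multiplier $\mu$ and a subnet along which $\lambda^d[y]\to\mu[y]$ for all $y\in\ell^\infty(S)$.
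\end{lemma}

\begin{proof}
For a sign family $\sigma$ and a finite set $F\subset T$, let
$$W_F:=\{(k,\epsilon)\in S:\ k\notin F,\ \epsilon\neq\sigma_k\}.$$

\noindent{\bf Claim.} After passing to a subsequence if $J$ is infinite, we can choose $\sigma$ so that
\begin{equation}\label{hump}
\inf_F\ \limsup_d\ \lambda^d[1_{W_F}]=0.
\end{equation}

\begin{proof}[Proof of the claim]
If $J$ is finite, take $\sigma\equiv+1$ and $F=J$. Otherwise we have a sequence, and the union of its supports is countable. By a diagonal extraction, we may assume that $\lambda_k^d\to a_k$ for every $k$; then $\sum_k|a_k|\leq1$. Choosing the terms of a further subsequence one after the other, we may also assume that
$$\sum_{k\in A_d}|\lambda_k^d-a_k|\leq\frac1d,\qquad\text{where }A_d:=\bigcup_{l<d}\operatorname{supp}\lambda^l,$$
since $A_d$ is finite and depends only on the terms already chosen. Put $\sigma_k:=\sgn\lambda_k^d$ for $k\in A_{d+1}\setminus A_d$, and $\sigma_k:=+1$ outside $\bigcup_dA_d$. This is a sign family, and $\sigma_k\lambda_k^d<0$ is possible only for $k\in A_d$. Hence
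$$\lambda^d[1_{W_F}]\leq\sum_{k\in A_d\setminus F}|\lambda_k^d|\leq\frac1d+\sum_{k\notin F}|a_k|,$$
which gives \eqref{hump}.
\end{proof}

By the Banach--Alaoglu theorem, a subnet of the functionals $\lambda^d[\cdot]$ converges weak$^*$ to a positive functional $\pi$ on $\ell^\infty(S)$ with $\pi(1)=1$. We have $\lambda^d[1_{\{(k,\epsilon)\}}]=\max\{\epsilon\lambda_k^d,0\}$. So, along this subnet, $\lambda_k^d$ converges to a number $\alpha_k$, which is nonnegative for $k\in I$, and $\pi(1_{\{(k,\epsilon)\}})=\max\{\epsilon\alpha_k,0\}$. Comparing a family $y\geq0$ with its restrictions to finite sets, we see that $\sum_k|\alpha_k|\leq1$ and that
$$\nu(y):=\pi(y)-\sum_{k\in T}|\alpha_k|\,y_k^{\sgn\alpha_k}$$
is a positive functional. It vanishes on finitely supported families, and $\alpha_\infty:=\nu(1)=1-\sum_k|\alpha_k|$. For every finite $F$ we have $\nu(1_{W_\emptyset})=\nu(1_{W_F})\leq\pi(1_{W_F})$, so $\nu(1_{W_\emptyset})=0$ by \eqref{hump}. Therefore $\nu(y)$ depends only on $(y_k^{\sigma_k})_{k\in T}$. It follows that $\nu(y)=\alpha_\infty\Lim_ky_k^{\sigma_k}$ for some generalised limit, which is arbitrary if $\alpha_\infty=0$. Thus $\pi=\mu[\cdot]$ with $\mu=(\alpha,\alpha_\infty,\sigma,\Lim)$.
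\end{proof}

\section{The main results}\label{S3}

We first prove the alternative theorem and its converse. We then specialise to Lipschitz functions and turn to optimality conditions. From now on, $I$ contains a distinguished element $0$.

\subsection{Alternative theorem for families of inequalities and equations}

\begin{theorem}\label{main}
In any of the frameworks $(F1)$, $(F2)$, $(F3)$, suppose that $h(\hx)\in\ell^\infty(T)$ and let $p$ be an upper approximation of $(h_k)$ at $\hx$. Then at least one of the following assertions holds.

$A1)$ There is $(x,s)\in C\times[0,1]$ such that
$$\sup_{i\in I}\big(h_i(x)-(1-s)h_i(\hx)\big)<0\quad\text{and}\quad h_j(x)=(1-s)h_j(\hx)\ \text{ for all }j\in J.$$

$A2)$ There is a multiplier $\mu$ such that

\quad$(i)$ $\langle\mu,h(\hx)\rangle\geq0$,

\quad$(ii)$ $\mu[p(u)]\geq0$ for all $u\in C_0$.

$\bullet$ If $A1)$ fails and $p^{(1)}\geq p^{(2)}\geq\cdots$ are upper approximations, then one and the same multiplier satisfies $A2)$ for all the $p^{(m)}$.
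\end{theorem}

\begin{proof}
It suffices to prove the last assertion, so suppose that $A1)$ fails. For $t\in(0,1]$ and $(u,s)\in C_0\times[0,1]$, put
$$\psi_{k,t}(u,s):=\Delta_th_k(u)+sh_k(\hx)=\frac{h_k(\hx+tu)-(1-ts)h_k(\hx)}{t}.$$
Since $\hx+tu\in C$ and $ts\in[0,1]$, there are no $\eta>0$, $t$, $u$, $s$ such that
\begin{equation}\label{forbidden}
\psi_{i,t}(u,s)+\eta\leq0\ \ (i\in I),\qquad\psi_{j,t}(u,s)=0\ \ (j\in J).
\end{equation}

Fix $m\geq1$, put $\eta:=1/m$ and write $p^{(m)}=(p_{k,m}^\epsilon)$. Let $K$ be a polytope contained in $C_0$ in the frameworks $(F1)$ and $(F2)$, and let $K:=C_0$ in $(F3)$. On the compact convex set $Q:=K\times[0,1]$, consider the convex functions
$$\phi_k^\epsilon(u,s):=p_{k,m}^\epsilon(u)+\epsilon sh_k(\hx)+2\eta,\qquad(k,\epsilon)\in S.$$
By \eqref{U}, for each test set $K'\subset K$ there is $t\in(0,1]$ such that
\begin{equation}\label{major}
\epsilon\psi_{k,t}+\eta\leq\phi_k^\epsilon\quad\text{on }K'\times[0,1],\text{ for all }(k,\epsilon)\in S.
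\end{equation}
We now choose functions $f_k$ to which Lemma \ref{sandwich} applies.

-- In $(F1)$, take $f_i:=\phi_i^+$, which is continuous on $Q$. If $(u,s)$ solved the system of the lemma, then \eqref{major} with $K'=\{u\}$ would give \eqref{forbidden}.

-- In $(F2)$, choose $t$ for $K'=K$, and take $f_i:=\phi_i^+$ for $i\in I$ and $f_j:=\psi_{j,t}$ for $j\in J$. These functions are continuous on $Q$, because $\hx+tK$ is a polytope contained in $C$. By \eqref{major}, we have $\epsilon f_k\leq\phi_k^\epsilon$, and a solution of the system would satisfy \eqref{forbidden}.

-- In $(F3)$, choose $t$ for $K'=K$, and take $f_i:=\psi_{i,t}+\eta$ for $i\in I$ and $f_j:=\psi_{j,t}$ for $j\in J$. These functions are respectively lower semicontinuous and continuous, $\epsilon f_k\leq\phi_k^\epsilon$ by \eqref{major}, and the system is exactly \eqref{forbidden}.

In each case the system has no solution. Lemma \ref{sandwich} gives a finite multiplier $\lambda^{m,K}$ such that $\lambda^{m,K}[\phi(u,s)]\geq0$ on $Q$. Since $p^{(l)}\geq p^{(m)}$ for $l\leq m$, we get
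\begin{equation}\label{approx}
\lambda^{m,K}[p^{(l)}(u)]+s\langle\lambda^{m,K},h(\hx)\rangle\geq-\frac2m\qquad(l\leq m,\ u\in K,\ s\in[0,1]).
\end{equation}
The pairs $(m,K)$ are directed by increasing $m$ and $K$. In $(F1)$ and $(F2)$ the set $J$ is finite, and in $(F3)$ the net $(\lambda^{m,K})$ is a sequence. Let $\mu$ be given by Lemma \ref{limit}. For fixed $l$, $u\in C_0$ and $s\in[0,1]$, the inequality \eqref{approx} holds eventually. In the limit,
$$\mu[p^{(l)}(u)]+s\langle\mu,h(\hx)\rangle\geq0.$$
The choice $(u,s)=(0,1)$ gives $(i)$, and $s=0$ gives $(ii)$.
\end{proof}

The next theorem shows that no stronger necessary condition for optimality can be expressed in terms of $p$ alone. Its assumption $p_j^++p_j^-\geq0$ on $C_0$ is satisfied by every upper approximation, as one sees by adding the estimates \eqref{U} for the two signs.

\begin{theorem}\label{converse}
Let $T=\N$ and let $C$ be compact. Let $p=(p_k^\epsilon)_{(k,\epsilon)\in S}$ be a family of sublinear functions which are continuous and uniformly bounded on $C_0$, with $p_j^++p_j^-\geq0$ on $C_0$ for $j\in J$. The following assertions are equivalent.

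$(a)$ There is a multiplier $\mu$ with $\mu[p(u)]\geq0$ for all $u\in C_0$.

$(b)$ There are continuous functions $h_k:C\to\R$, vanishing at $\hx$ and having $p$ as an upper approximation in $(F3)$, such that $\hx$ minimises $h_0$ on $C$ under the constraints $h_i\leq0$ $(i\in I\setminus\{0\})$ and $h_j=0$ $(j\in J)$.
\end{theorem}

\begin{proof}
$(b)\Longrightarrow(a)$. The assertion $A1)$ fails, so Theorem \ref{main} applies.

$(a)\Longrightarrow(b)$. We may assume that $\hx=0$. Let $M>0$ be a bound for all the $|p_k^\epsilon|$ on $C$, and put
$$R:=M+M^2,\qquad\rho:=(p_0^+)^2,\qquad g_k^\epsilon:=\epsilon(p_k^\epsilon+\rho).$$
On $C$ we have $|g_k^\epsilon|\leq R$, and $g_j^-\leq g_j^+$ for $j\in J$. Since $\alpha\in\ell^1(\N)$, there are positive numbers $c_k\to+\infty$ with $\sum_kc_k|\alpha_k|\leq1/(4R)$. Define on $C$
$$\theta_k:=\min\{1,c_k\rho\},\qquad h_k:=(1-\theta_k)\,g_k^{\sgn\alpha_k}+\theta_k\,g_k^{\sigma_k}.$$
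These functions are continuous and vanish at $0$. We have $h_i=g_i^+$ for $i\in I$ and $g_j^-\leq h_j\leq g_j^+$ for $j\in J$. Hence $\epsilon h_k\leq p_k^\epsilon+\rho$, and so $\epsilon\Delta_th_k\leq p_k^\epsilon+tM^2$ on $C$ for all $(k,\epsilon)\in S$. Thus $p$ is an upper approximation.

Suppose that $x\in C$ satisfies the constraints and that $h_0(x)<0$. Then $\langle\mu,h(x)\rangle\leq0$. Moreover $p_0^+(x)\neq0$, so $\rho(x)>0$ and $\theta_k(x)=1$ for all large $k$. It follows that
$$\Lim_k\sigma_kh_k(x)=\Lim_kp_k^{\sigma_k}(x)+\rho(x).$$
We also have $|h_k(x)-g_k^{\sgn\alpha_k}(x)|\leq2Rc_k\rho(x)$, whence
$$\sum_k\alpha_kh_k(x)\geq\sum_k|\alpha_k|\big(p_k^{\sgn\alpha_k}(x)+\rho(x)\big)-\frac{\rho(x)}2.$$
Together these give $\langle\mu,h(x)\rangle\geq\mu[p(x)]+\rho(x)/2>0$, a contradiction.
\end{proof}

For inequalities alone, the hypothesis \eqref{U} is also necessary, in the following sense.

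\begin{proposition}\label{necessary}
Suppose that $J=\emptyset$ and $h(\hx)=0$. Let $p=(p_k)_{k\in T}$ be a family of sublinear functions which is pointwise bounded on $C_0$. The following assertions are equivalent.

$(a)$ $p$ is an upper approximation of $(h_k)$ in $(F1)$.

$(b)$ For every convex set $C'$ with $\hx\in C'\subset C$ and every pointwise bounded family $(\ell_k)$ of linear forms, $A1)$ or $A2)$ holds on $C'$ for the families $(h_k+\ell_k(\cdot-\hx))$ and $(p_k+\ell_k)$.
\end{proposition}

\begin{proof}
The estimate \eqref{U} is unaffected by these changes, so $(a)$ implies $(b)$ by Theorem \ref{main}. Conversely, let $u\in C_0\setminus\{0\}$ and $\eta,r\in(0,1]$. Choose a linear form $\ell$ with $\ell(u)=1$, and take $\ell_k:=-(p_k(u)+\eta)\ell$ and $C':=\hx+[0,r]u$. Since $(p_k+\ell_k)(ru)=-r\eta$ for all $k$, the assertion $A2)$ fails. So there is $t\in[0,r]$ with
$$\sup_k\big(h_k(\hx+tu)-t(p_k(u)+\eta)\big)<0.$$
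Necessarily $t>0$, and $\sup_k(\Delta_th_k(u)-p_k(u))<\eta$. As $\eta$ and $r$ are arbitrary, \eqref{U} holds for $K=\{u\}$. The case $u=0$ is trivial.
\end{proof}

\subsection{Alternative theorem for Lipschitz functions}

For equi-Lipschitz functions there is no estimate to verify. We begin with finitely many equations.

\begin{corollary}\label{dini}
In the setting of Proposition \ref{lip}, suppose that $(h_n(\hx))$ is bounded, and put
$$q(u):=\max\Big\{d_\infty^M(u),\ \limsup_nD_M^+h_n(\hx)(u)\Big\}.$$
Then either $A1)$ holds, or there are real numbers $\alpha_\infty,\alpha_0,\alpha_1,\dots$ such that

$(i)$ $\alpha_\infty\geq0$, $\alpha_i\geq0$ for $i\in I$, and $\alpha_\infty+\sum_n|\alpha_n|=1$,

$(ii)$ $\alpha_\infty\limsup_nh_n(\hx)+\sum_n\alpha_nh_n(\hx)\geq0$,

$(iii)$ $\alpha_\infty q(u)+\sum_nD_M^+(\alpha_nh_n)(\hx)(u)\geq0$ for all $u\in C_0$.

$\bullet$ If $(H)$ holds, then $D_M^+h_n(\hx)=D^+h_n(\hx)$ for all $n$, and $q=D^+h_\infty(\hx)$.
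\end{corollary}

\begin{proof}
Suppose that $A1)$ fails, and apply Theorem \ref{main} in $(F2)$ to the sequence $(p^{(m)})$ of Proposition \ref{lip}. Since $\sigma_n=+1$ outside the finite set $J$ and $\Lim\leq\limsup$, we get $(i)$ and $(ii)$, as well as
$$0\leq\mu[p^{(m)}(u)]\leq\alpha_\infty q(u)+\sum_nD_M^+(\alpha_nh_n)(\hx)(u)+2L\|u\|\sum_{n>m}|\alpha_n|.$$
Letting $m\to\infty$ gives $(iii)$. Under $(H)$, the functions $D^+h_n(\hx)$ are sublinear, and so is their limit $d_\infty=D^+h_\infty(\hx)$. The operation $d\mapsto d^M$ leaves all of them unchanged.
\end{proof}

Suppose that $(H)$ holds, that $J=\emptyset$ and that $C$ is a small ball around $\hx$. Then $(iii)$ extends to all $u\in E$ by homogeneity, and we recover \cite[Theorem 1]{BL}.

For infinitely many equations we use the Clarke derivative $f^\circ(x;u)$ of an $L$-Lipschitz function $f$. It is sublinear in $u$, bounded in absolute value by $L\|u\|$, and upper semicontinuous in $x$. Moreover, $f(y)-f(x)\leq f^\circ(z;y-x)$ for some $z$ in the segment $[x,y]$; see \cite[Proposition 2.1.1 and Theorem 2.3.7]{Cl}.

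\begin{corollary}\label{clarke}
Let $E$ be a dual Banach space, and assume $(F3)$ for the weak$^*$ topology. Suppose that $h(\hx)\in\ell^\infty(T)$ and that all the $h_k$ are $L$-Lipschitz on an open ball $B(\hx,r)\supset C$. Then either $A1)$ holds, or there is a multiplier $\mu$ such that $\langle\mu,h(\hx)\rangle\geq0$ and
$$\sum_{k\in T}(\alpha_kh_k)^\circ(\hx;u)+\alpha_\infty\limsup_{k\to\infty,\ \|x-\hx\|\to0}(\sigma_kh_k)^\circ(x;u)\geq0\quad\text{for all }u\in C_0.$$
Here $k\to\infty$ refers to the cofinite subsets of $T$.
\end{corollary}

\begin{proof}
Put $p_{k,m}^\epsilon(u):=\sup\{(\epsilon h_k)^\circ(x;u):\|x-\hx\|<r/m\}$. These functions are sublinear and bounded in absolute value by $L\|u\|$, and they decrease to $(\epsilon h_k)^\circ(\hx;u)$ as $m\to\infty$. By the mean value inequality, $\epsilon\Delta_th_k\leq p_{k,m}^\epsilon$ on $C_0$ for $t\leq1/m$. So each $p^{(m)}$ is an upper approximation. If $A1)$ fails, Theorem \ref{main} gives $\mu$ with $\langle\mu,h(\hx)\rangle\geq0$ and $\mu[p^{(m)}(u)]\geq0$ for all $m$ and all $u\in C_0$. We bound $\Lim$ by the upper limit and let $m\to\infty$, using dominated convergence in the sum.
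\end{proof}

\subsection{Application to optimisation problems with infinitely many equality and inequality constraints}

We now study the problem
\begin{equation*}
(\mathcal P)
\left\{
\begin{array}{l}
\min h_0\\
x\in C\\
\forall i\in I\setminus\{0\},\ h_i(x)\leq0\\
\forall j\in J,\ h_j(x)=0.
\end{array}
\right.
\end{equation*}

\begin{corollary}\label{opt}
Under the hypotheses of Theorem \ref{main}, let $\hx$ be a solution of $(\mathcal P)$. Then there is a multiplier $\mu$ such that

$(i)$ $\alpha_ih_i(\hx)=0$ for all $i\in I\setminus\{0\}$, and $\alpha_\infty\Lim_kh_k(\hx)=0$,

$(ii)$ $\mu[p(u)]\geq0$ for all $u\in C_0$.

$\bullet$ Suppose moreover that there are $\delta,M>0$ with the following property: for every sign family $\tau$, some $w\in C_0$ satisfies $p_k^{\tau_k}(w)\leq-\delta$ for all $k\neq0$ and $p_k^\epsilon(w)\leq M$ for all $(k,\epsilon)\in S$. Then $\alpha_0\geq\delta/(M+\delta)$.
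\end{corollary}

\begin{proof}
We may assume that $h_0(\hx)=0$. A point $x$ as in $A1)$ would be feasible with $h_0(x)<0$, so $A2)$ holds. Since $h_i(\hx)\leq0$ on $I$ and $h_j(\hx)=0$ on $J$, we have $\alpha_kh_k(\hx)\leq0$ and $\sigma_kh_k(\hx)=h_k(\hx)\leq0$ for all $k$. Thus $\langle\mu,h(\hx)\rangle\geq0$ forces $(i)$.

For the last assertion, let $F\ni0$ be finite and put $e:=\sum_{k\notin F}|\alpha_k|$. Take $\tau_k=\sgn\alpha_k$ on $F$ and $\tau_k=\sigma_k$ outside $F$. The corresponding $w$ satisfies
$$0\leq\mu[p(w)]\leq M(\alpha_0+e)-\delta(1-\alpha_0-e),$$
and $e$ can be made arbitrarily small.
\end{proof}

For $J=\emptyset$, the additional condition reduces to the qualification condition of \cite{BL}. When the equations are differentiable at $\hx$, the semicontinuity of the inequalities required in $(F3)$ can be dropped. We can then add infinitely many equations to the problem of \cite{BL} with no further hypothesis on its inequalities.

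\begin{corollary}\label{smooth}
Let $\Omega$ be a norm-open subset of a dual Banach space $E$, let $(f_n)_{n\in\N}$ have the property $(H)$ at $\hx\in\Omega$, and let $\Gamma$ be an infinite set. Let $G:\Omega\to\ell^\infty(\Gamma)$ be Fr\'echet differentiable at $\hx$, with coordinates which are weak$^*$ continuous on a closed ball around $\hx$. Suppose that $\hx$ minimises $f_0$ on $\Omega$ under the constraints $f_n\leq0$ $(n\geq1)$ and $G=0$. Then there are a summable family $\alpha_n\geq0$, $n\in\N\cup\{\infty\}$, and $\Lambda\in\ell^\infty(\Gamma)^*$, not all zero, such that

$(i)$ $\alpha_nf_n(\hx)=0$ for $1\leq n\leq\infty$,

$(ii)$ $\alpha_\infty D^+f_\infty(\hx)(u)+\sum_{n\in\N}\alpha_nD^+f_n(\hx)(u)+\Lambda(G'(\hx)u)\geq0$ for all $u\in E$.
\end{corollary}

\begin{proof}
Put $A:=G'(\hx)$, let $B$ be the closed unit ball of $E$, and assume that $f_0(\hx)=0$. If some $\Lambda\neq0$ satisfies $\Lambda\circ A=0$, we take all the $\alpha_n$ equal to $0$. Suppose that there is no such $\Lambda$. We use Lemmas \ref{sandwich} and \ref{limit} with the index set $\Gamma$, all of whose elements index equations. By Lemma \ref{limit} and \eqref{norm}, no sequence of finite multipliers satisfies $\|\langle\lambda^d,A\,\cdot\rangle\|\to0$. So there is $\delta>0$ with $\|\langle\lambda,A\,\cdot\rangle\|\geq\delta$ for every finite multiplier $\lambda$.

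\vskip2mm
\noindent{\bf Claim.} Let $\rho>0$. If $\Phi:\rho B\to\ell^\infty(\Gamma)$ has weak$^*$ continuous coordinates and $c:=\sup_{v\in\rho B}\|\Phi(v)-Av\|<\delta\rho$, then $\Phi$ has a zero.

\begin{proof}[Proof of the claim]
Otherwise Lemma \ref{sandwich}, with $\phi_j^\epsilon(v)=\epsilon(Av)_j+c$, gives a finite multiplier $\lambda$ such that $\langle\lambda,Av\rangle+c\geq0$ on $\rho B$. This implies that $\delta\rho\leq c$.
\end{proof}

The coordinates of $A$ are weak$^*$ continuous on $B$, being uniform limits of difference quotients. The claim, applied to $\Phi=A-y$ with $\|y\|<\delta$, shows that $A$ is onto.

Next we show that
\begin{equation}\label{kernel}
\sup_{n\in\N}\big(D^+f_n(\hx)(u)+sf_n(\hx)\big)\geq0\qquad(u\in\ker A,\ s\in[0,1]).
\end{equation}
Suppose that this supremum equals $-3\eta<0$. Let $L>0$ be a common Lipschitz constant of the $f_n$ near $\hx$, and put $\rho:=\eta/L$. For small $t>0$, the claim applies to $\Phi(v)=t^{-1}G(\hx+t(u+v))$. It gives a point $x=\hx+t(u+v)$ with $\|v\|\leq\rho$ and $G(x)=0$. By Proposition \ref{lip}$(ii)$, if $t$ is small enough then, for all $n$,
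$$f_n(x)\leq f_n(\hx)+t\big(D^+f_n(\hx)(u)+2\eta\big)\leq(1-ts)f_n(\hx)-t\eta<0.$$
This contradicts the optimality of $\hx$.

The inequality \eqref{kernel} says that $A1)$ fails at the point $0$ for the functions $f_n(\hx)+D^+f_n(\hx)(\cdot)$ on $\ker A$. They admit $(D^+f_n(\hx))$ as an upper approximation in $(F1)$. Theorem \ref{main} and Proposition \ref{lip}$(ii)$ give numbers $\alpha_n\geq0$, $0\leq n\leq\infty$, with sum $1$, such that
$$\sum_{0\leq n\leq\infty}\alpha_nf_n(\hx)\geq0\qquad\text{and}\qquad P:=\sum_{0\leq n\leq\infty}\alpha_nD^+f_n(\hx)\geq0\ \text{ on }\ker A.$$
The first inequality gives $(i)$. The function $P$ is sublinear and norm continuous. By the Hahn--Banach theorem, there is a bounded linear form $\ell\leq P$ which vanishes on $\ker A$. Since $A$ is onto, $\ell=-\Lambda\circ A$ for some $\Lambda\in\ell^\infty(\Gamma)^*$, and $(ii)$ follows.
\end{proof}

\begin{remark}
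As in every Fritz John rule, the multiplier of the objective may vanish. In Corollary \ref{smooth}, degenerate multipliers exist as soon as the range of $G'(\hx)$ is not dense, which is always the case if $E$ is separable. The results on infinitely many equations are thus intended for spaces such as $\ell^\infty$ or $L^\infty$.
\end{remark}

\section{Examples}\label{S4}

In all the examples, $E=\ell^\infty(\N)$ carries its weak$^*$ topology, $C$ is the closed unit ball, $\hx=0$, $I=\{0\}$ and $J=\{1,2,\dots\}$. The unit vectors are denoted by $e_n$. The first example applies Corollary \ref{opt} to equations which need not be Lipschitz or directionally differentiable.

\begin{example}
Let $0<a<1$ and $c\in\R$. Let $\theta_n:\R\to\R$ be continuous functions with $|\theta_n(z)|\leq a|z|$, for instance $\theta_n(z)=az\sin(n/z)$, $\theta_n(0)=0$. Put
$$h_0(x):=x_1-cx_0,\qquad h_n(x):=x_n-x_0-\theta_n(x_{n+1})\quad(n\geq1).$$
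If $0$ solves $(\mathcal P)$, then $|c-1|\leq a/(1-a)$. Conversely, for each such $c$, the point $0$ is a solution for a suitable choice of $(\theta_n)$.
\end{example}

\begin{proof}
We are in $(F3)$, with the upper approximation $p_0^+=h_0$ and $p_n^\epsilon(u)=\epsilon(u_n-u_0)+a|u_{n+1}|$. If $0$ is a solution, Corollary \ref{opt} gives, for all $u\in C$,
\begin{align*}
\alpha_0(u_1-cu_0)&+\sum_{n\geq1}\big(\alpha_n(u_n-u_0)+a|\alpha_n||u_{n+1}|\big)\\
&+\alpha_\infty\Lim_n\big(\sigma_n(u_n-u_0)+a|u_{n+1}|\big)\geq0.
\end{align*}
For $N\geq1$, take $u_n=-\sigma_n$ if $n>N$ and $u_n=0$ otherwise. This gives $(1-a)\alpha_\infty\leq2\sum_{n\geq N}|\alpha_n|$, so $\alpha_\infty=0$. The directions $\pm e_1$ give $\alpha_1=-\alpha_0$, and the directions $\pm e_{n+1}$ give $|\alpha_{n+1}|\leq a|\alpha_n|$ for $n\geq1$. In particular $\alpha_0>0$. Finally, the directions $\pm e_0$ give $(c-1)\alpha_0=-\sum_{n\geq2}\alpha_n$, and the bound follows.

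For the converse, take $\theta_1(z)=(c-1)(1-a)z$ and $\theta_n(z)=az$ for $n\geq2$. A bounded solution of the equations satisfies $x_n=x_0/(1-a)$ for $n\geq2$, and then $x_1=cx_0$. So $h_0$ vanishes on the feasible set.
\end{proof}

The next two examples show that two of the hypotheses of $(F3)$ cannot be omitted. In both of them, $h_0(x)=-x_0$, $p_0^+=h_0$ and $p_n^\epsilon(u)=\epsilon u_n$ for $n\geq1$. Then $\mu[p(u)]=\langle\mu,(-u_0,u_1,u_2,\dots)\rangle$, so by \eqref{norm} no multiplier satisfies $\mu[p(u)]\geq0$ on $C$.

\begin{example}
Weak$^*$ continuity cannot be replaced by Lipschitz continuity, even for a single one of the equations. Put
$$h_1(x):=x_1-\max\Big\{0,\ x_0^2-\limsup_k|x_k|\Big\},\qquad h_n(x):=x_n-\min\{x_0^2,2|x_{n-1}|\}\quad(n\geq2).$$
These functions are equi-Lipschitz on $C$, all but $h_1$ are weak$^*$ continuous, and \eqref{U} holds with $K=C$. Nevertheless, $0$ solves $(\mathcal P)$.
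\end{example}

\begin{proof}
The estimate \eqref{U} follows from $|h_n(x)-x_n|\leq x_0^2$. Let $x$ be feasible with $x_0\neq0$; then $x_1\geq0$. If $x_1=0$, then $x_n=0$ for all $n\geq1$, and the first equation gives $x_1=x_0^2>0$. If $x_1>0$, then $x_n=x_0^2$ for large $n$, and the first equation gives $x_1=0$. Both cases are absurd, so $h_0$ vanishes on the feasible set.
\end{proof}

\begin{example}
With infinitely many equations, it is not enough to require \eqref{U} on polytopes, or even on norm-compact sets. Put $h_1(x):=x_1$, $h_2(x):=x_2$ and, for $n\geq3$,
$$h_n(x):=x_n-\max\Big\{0,\ x_0^2-\frac1n+8|x_{n-1}|-16\max_{1\leq k\leq n-2}|x_k|\Big\}.$$
These functions are weak$^*$ continuous and equi-Lipschitz on $C$, and \eqref{U} holds for every norm-compact $K\subset C$. Nevertheless, $0$ solves $(\mathcal P)$.
\end{example}

\begin{proof}
Fix $u\in C$. For all large $n$ we have $|u_{n-1}|\leq2\max_{1\leq k\leq n-2}|u_k|$, and hence $|\Delta_th_n(u)-u_n|\leq t$ for every $t\in(0,1]$. For each of the other $n\geq1$, we have $\Delta_th_n(u)=u_n$ when $t$ is small. So $\sup_{n\geq1}|\Delta_th_n(u)-u_n|\to0$. By the equi-Lipschitz property, the convergence is uniform on norm-compact sets.

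Let $x$ be feasible with $x_0\neq0$. The numbers $x_n$, $n\geq1$, are nonnegative. They are not all zero, since $x_0^2>1/n$ for large $n$. Let $N\geq3$ be the first positive index with $x_N>0$, so that $x_0^2-1/N=x_N>0$. We show by induction that $x_n\geq4\max_{1\leq k<n}x_k$ for $n\geq N$. This is clear for $n=N$. If it holds for $n$, then
$$x_{n+1}\geq8x_n-4x_n=4x_n=4\max_{1\leq k\leq n}x_k.$$
Hence $x$ is unbounded, which is absurd. So $h_0$ vanishes on the feasible set.
\end{proof}

The last example explains why the signs $\sigma_n$ are needed. In the presence of equations, the multipliers cannot be taken in the dual of the space of convergent sequences as in \cite{BL}, even under $(H)$.

\begin{example}
Put $h_0(x):=-x_0$ and $h_n(x):=x_1+n^{-2}x_{n+1}-n^{-1}x_0$ for $n\geq1$. These weak$^*$ continuous linear forms converge in norm to $h_\infty(x)=x_1$, and $0$ solves $(\mathcal P)$. There is no nontrivial relation $\beta_\infty h_\infty+\sum_n\beta_nh_n=0$ with summable coefficients. For $p_n^\epsilon=\epsilon h_n$, the multipliers of Corollary \ref{opt} are those with $\alpha_\infty=1$ and $\Lim_n\sigma_n=0$.
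\end{example}

\begin{proof}
If $x$ is feasible, letting $n\to\infty$ gives $x_1=0$. Then $x_{n+1}=nx_0$ for all $n\geq1$, so $x_0=0$. Evaluating a relation at $e_{n+1}$ $(n\geq1)$, then at $e_0$ and at $e_1$, shows that all its coefficients vanish. Finally, the condition $\mu[p(u)]\geq0$ on $C$ is such a relation, with $\beta_n=\alpha_n$ and $\beta_\infty=\alpha_\infty\Lim_n\sigma_n$.
\end{proof}

\end{document}
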